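# On the limits of robustness to pick-up delays in ride-hailing competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walunj, Singhal, Nair and Kavitha analysed a pricing game between two symmetric ride-hailing platforms whose passengers split according to the probability of getting a ride. They showed that its equilibria remain approximate equilibria when passengers also give a small weight $\alpha$ to pick-up time, taken to be zero above a cut-off in the number of idle drivers. We determine how far this robustness extends. We allow any $\alpha\in(0,1)$ and any non-increasing pick-up time $\tau(n)\to0$ with $\tau(1)=1$. We assume concave demand, a non-binding price cap, and that neither platform can serve the whole market. With infinitely patient drivers, the answer is governed by the number $\kappa=1+\alpha\sum_{n\ge1}\tau(n)$. A pure equilibrium exists if and only if the demand elasticity at the market-clearing price is at least $\kappa/(\kappa+1)$. Every equilibrium payoff lies between $1$ and $\kappa$ times the payoff without pick-up delays, and the factor $\kappa$ is best possible.

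Without the cut-off, the laws $1/n$ and $1/\sqrt n$ have $\kappa=\infty$ for every $\alpha$. For $\kappa=\infty$ we also obtain exact results at small positive driver abandonment rates. If the elasticity is below one, there is no pure equilibrium. If it is above one and the delay cost is convex, there is exactly one symmetric pure equilibrium, and its price is strictly *higher* than the monopoly price.

**Keywords:** ride-hailing platforms, pick-up time, Wardrop equilibrium, Bertrand–Edgeworth competition, rationing rule, equilibrium cycle

## 1 Introduction

An idle driver is useful to a ride-hailing platform in two ways. One idle driver makes a ride possible, and many idle drivers make the pick-up quick. Models of platform competition are much simpler when they keep only the first effect, so it matters how much is lost by dropping the second.

Walunj, Singhal, Nair and Kavitha [1] study this in a queueing duopoly. They first let passengers split by blocking probability, and solve the pricing game as the driver abandonment rate $\beta$ tends to zero. As drivers become more plentiful, the equilibrium passes from the monopoly price to a pure price below it, and then to a mixed equilibrium supported on an *equilibrium cycle*. They then add pick-up time with weight $\alpha$, and prove that these equilibria are $\epsilon$-equilibria once $\alpha$ and $\beta$ are small enough [1, Theorem 7]. Their pick-up time with $n$ idle drivers is $1/n$ up to a cut-off $\bar N$, and zero beyond it. They regard the cut-off as a technical device, and their experiments suggest that the conclusions hold for large $\alpha$ as well.

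We fix $\alpha$, allow a general pick-up law $\tau$, and find how far these conclusions extend. The relevant quantity is the *pick-up index* $\kappa=1+\alpha\sum_{n\ge1}\tau(n)$. It is about $1+\alpha\log\bar N$ for the law of [1], and it is infinite if the cut-off is removed.

We assume throughout that demand is concave, that the price cap does not bind, and that neither platform can serve all passengers. Our contributions are the following.

- **A sharp threshold.** At $\beta=0$, a pure Nash equilibrium (NE) exists exactly when the elasticity at the market-clearing price is at least $\kappa/(\kappa+1)$. Below this threshold there is also no pure NE for small $\beta>0$. When $\kappa=\infty$, the regime of [1] with a pure price below the monopoly price therefore disappears, for every $\alpha>0$ (Theorem 2).

- **A tight revenue bound.** At $\beta=0$, every NE pays between $1$ and $\kappa$ times the payoff found in [1]. For each pick-up law, the factor $\kappa$ cannot be improved. The additive error is $O(\alpha)$ uniformly over all laws, and this order is attained (Theorem 3).

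- **Cycles and equilibria separate.** Whenever the game at $\beta=0$ has no pure NE, we construct an equilibrium cycle. In contrast to [1], every NE puts positive probability on prices below this cycle (Theorem 4).

- **Competition can raise the price.** Suppose that $\kappa=\infty$, the delay cost is convex, and the elasticity exceeds one. For small $\beta>0$ there is exactly one symmetric pure NE, and its price exceeds the monopoly price at the same $\beta$. For the square-root law and elasticity between one and two, this price approaches its limit at rate $\beta^{1/3}$ (Theorems 5 and 6).

These results do not contradict [1, Theorem 7], which chooses $\alpha$ after $\epsilon$. They show that its additive approximation cannot be upgraded to exact equilibrium, or to a multiplicative guarantee that is uniform in the cut-off and the driver supply.

Section 2 sets up the model. Section 3 treats $\beta=0$, and Section 4 treats exact equilibria for $\beta>0$. Section 5 compares the results with [1] on an example, and Section 6 concludes. Proofs are in the appendices.

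### Literature Review

The closest work is [1]. For the truncated law, its Theorem 6 gives an implicit description of the limiting passenger split at fixed $\alpha$, but the equilibria of that game are not determined. The preliminary version [2] also treats a metric that counts only driver unavailability. That metric favours high prices because it does not penalise a rejected quote, whereas ours does. Equilibrium cycles are developed further in [3].

The square-root law for pick-up times appears in Arnott [4]. Castillo, Knoepfle and Weyl [5] show that high prices can protect the pool of idle drivers. Besbes, Castro and Lobel [6] find a two-thirds-power capacity buffer for a single provider, and our exponent $1/3$ reflects a similar balance. Competition with pick-up times is studied in an aggregate model in [7]. For price competition under congestion see [8], and for approximate equilibria between large queues see [9].

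Our limiting game is a Bertrand–Edgeworth duopoly. The limiting game of [1] is the case of efficient rationing, analysed in [10, 11, 12]. That equilibria depend on the rationing rule is a theme of Davidson and Deneckere [13]. Elasticity conditions for pure equilibria and parametrised rationing rules are also known [14, 15]. In particular, the endpoints $1/2$ and $1$ of our threshold are the classical values for efficient and proportional rationing. To our knowledge, the rationing rule generated by a pick-up law, the tight factor $\kappa$, and the results at $\beta>0$ are new.

Several proof devices are borrowed. We examine the endpoints of equilibrium supports as in [11, 12], and pass to a discontinuous limit game in the manner of [16, 17]. Lemma 2 uses a two-crossing argument like that of Shaked [18].

## 2 Model and Preliminaries

We use the model of [1] with a general pick-up law.

### 2.1 Passengers and drivers

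Passengers arrive at total rate $\Lambda$, of which platform $i\in\{1,2\}$ receives $\lambda_i$. The platform posts a static price $\phi_i\in[0,\phi_h]$, which a passenger accepts with probability $f(\phi_i)$. Drivers join each platform's idle pool at effective rate $e$, and each idle driver abandons at rate $\beta>0$. The driver-passenger ratio is $\rho=e/\Lambda$.

If accepting passengers arrive at rate $x$, the stationary number $N_x$ of idle drivers has the law [1, Lemma 1]
$$
\pi_x(n)=\pi_x(0)\,\mu_n(x),\qquad \mu_n(x)=\prod_{j=1}^n\frac{e}{x+j\beta}. \tag{1}
$$
Summing $(x+n\beta)\pi_x(n)=e\,\pi_x(n-1)$ over $n\ge1$ shows that the ride rate is
$$
q_\beta(x):=x\,\mathbb P(N_x>0)=e-\beta\,\mathbb E N_x. \tag{2}
$$

Let $\xi(\phi)=-\phi f'(\phi)/f(\phi)$ be the elasticity of demand. The following assumptions hold throughout.

**A.1** The function $f:[0,\phi_h]\to(0,1]$ is strictly concave, strictly decreasing and differentiable, with $f(0)=1$.

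**A.2** $\xi(\phi_h)>1$ and $f(\phi_h)/2<\rho<1$.

Assumption A.1 is taken from [1], and it makes $\xi$ continuous and strictly increasing. Assumption A.2 says that the cap does not bind and that $\rho<1$. The latter is also assumed in [1, Theorem 7].

Define $\phi_b$ and $\phi_m$ by $\xi(\phi_b)=1/2$ and $\xi(\phi_m)=1$. The *market-clearing price* is $\phi_c=f^{-1}(2\rho)$, with $\phi_c=0$ if $\rho\ge1/2$. We write $\xi_c=\xi(\phi_c)$.

### 2.2 Pick-up laws and the passenger split

A *pick-up law* is a non-increasing sequence $(\tau(n))_{n\ge1}$ with $\tau(1)=1$ and $\tau(n)\to0$. A passenger who rides when $n$ drivers are idle waits $\tau(n)$ on average. A passenger who does not ride incurs the delay $1/\alpha$, where $\alpha\in(0,1)$. The law in [1] is $\tau(n)=\mathbf 1_{\{n\le\bar N\}}/n$.

Define the *delay cost* by $h(0)=1$ and $h(n)=\alpha\tau(n)$ for $n\ge1$. The expected delay at platform $i$ is then $(1-S_i)/\alpha$, where
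$$
S_i=f(\phi_i)\,b_\beta(x_i),\qquad b_\beta(x)=1-\mathbb E\,h(N_x),\qquad x_i=\lambda_if(\phi_i).
$$

Let $K\ge1$ be an integer random variable, independent of $N_x$, with $\mathbb P(K>n)=h(n)$. Then $b_\beta(x)=\mathbb P(N_x\ge K)$. Passengers thus rate a platform as though a ride required $K$ idle drivers. Put
$$
G(r)=\mathbb E\,r^K,\qquad \kappa=\mathbb EK=1+\alpha\sum_{n\ge1}\tau(n)\in(1,\infty].
$$
The function $G$ is an increasing bijection of $[0,1]$ with $G(r)\le r$, and
$$
\frac{1-G(r)}{1-r}=\sum_{n\ge0}h(n)r^n\ \uparrow\ \kappa\qquad\text{as }r\uparrow1. \tag{3}
$$
When $\kappa=\infty$, we read $1/\kappa$ as $0$ and $\kappa/(\kappa+1)$ as $1$.

**Lemma 1.** *For $\beta>0$, the functions $q_\beta$ and $b_\beta$ are continuously differentiable, with $q_\beta'>0$, $b_\beta'<0$ and $b_\beta>0$. Let $\beta_n\downarrow0$ and $x_n\to x$, and put $r=\min\{1,e/x\}$. Then*
$$
\mathbb P(N_{x_n}\ge k)\to r^k\ \text{ for each }k,\qquad q_{\beta_n}(x_n)\to\min\{x,e\},\qquad b_{\beta_n}(x_n)\to G(r).
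$$

The Wardrop split is defined by $\lambda_1+\lambda_2=\Lambda$ and
$$
\lambda_i>0\ \Longrightarrow\ S_i\ge S_j. \tag{4}
$$
Here and below, $j$ denotes the rival of $i$. By Lemma 1, the split is unique and continuous in the prices, and it agrees with the split in [1].

### 2.3 The pricing game and its benchmarks

Platform $i$ earns $\phi_iq_\beta(x_i)$. We write $\mathcal M_\beta(y,z)$ for the payoff from price $y$ against price $z$. An $\epsilon$-NE is a pair of possibly mixed strategies from which no deviation gains more than $\epsilon$. Continuous games on compact metric action spaces have mixed equilibria [19], so an NE exists for every $\beta>0$.

We use two benchmarks from [1].

- A *monopolist* receives passengers at rate $\Lambda/2$ whatever its price. As $\beta\to0$, its optimal price tends to $\max\{\phi_c,\phi_m\}$ [1, Theorem 1].

- The *blocking metric* is the case $\alpha=0$, that is, $K\equiv1$. Its limiting game has the pure NE $(\phi_c,\phi_c)$ if $\xi_c\ge1/2$, and a mixed NE otherwise. In both cases each platform earns [1, Theorem 3 and Lemma 5]
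$$
V_0=\max_y\ y\min\{e,\,(\Lambda f(y)-e)^+\}>0.
$$

## 3 Duopoly with infinitely patient drivers

We now let $\beta\to0$ with $\alpha$ and $\tau$ fixed. This is the infinite driver patience (IDP) regime. For $t\in(0,1]$, let $\psi(t)=t/G^{-1}(t)$. Define
$$
L(y)=y\min\{e,\Lambda f(y)\},\qquad T(y)=y\min\{e,\Lambda f(y)/2\},
$$
$$
H(y,z)=y\min\Big\{e,\ \Big[\Lambda f(y)-e\,\psi\Big(\frac{f(y)}{f(z)}\Big)\Big]^+\Big\}\qquad(z\le y).
$$
In the *IDP game*, the payoff $\mathcal M_0(y,z)$ equals $L(y)$ if $y<z$, $T(y)$ if $y=z$, and $H(y,z)$ if $y>z$. Proofs for this section are in Appendix B.

**Theorem 1.** *Let $\beta_n\ge0$ and $\beta_n\to0$.*

1. *If $(y_n,z_n)\to(y,z)$ with $y\ne z$, then $\mathcal M_{\beta_n}(y_n,z_n)\to\mathcal M_0(y,z)$. The sum of the two platforms' payoffs converges to $\mathcal M_0(y,z)+\mathcal M_0(z,y)$ even if $y=z$.*
2. *Suppose that $\epsilon_n\to0$ and that a sequence of $\epsilon_n$-NE of the games $\mathcal M_{\beta_n}$ converges weakly. Then the limit is an NE of the IDP game, and the payoffs converge to its payoffs. In particular, the IDP game has an NE.*

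The function $\psi$ is a rationing rule: the cheaper platform removes $e\psi(t)$ from the demand of the dearer one. Efficient rationing is $\psi\equiv1$, which corresponds to the blocking metric. Proportional rationing is $\psi(t)=t$. Every pick-up law lies between the two. The cheaper platform has few idle drivers, so its pick-ups are slow, and this leaves more passengers to its rival.

### 3.1 Pure equilibria

**Theorem 2.**

1. *If $\xi_c\ge\kappa/(\kappa+1)$, then $(\phi_c,\phi_c)$ is the unique NE of the IDP game, pure or mixed.*
2. *If $\xi_c<\kappa/(\kappa+1)$, there exist $\epsilon_0,\beta_0>0$ such that, for all $\beta\in[0,\beta_0]$, neither platform plays a pure strategy in any $\epsilon_0$-NE.*

Relative to [1], there are three cases.

- If $\rho\le f(\phi_m)/2$, then $\xi_c\ge1$. The IDP equilibrium is the monopoly price, whatever the pick-up law.
- If $f(\phi_m)/2<\rho\le f(\phi_b)/2$, the blocking metric gives a pure NE below the monopoly price. It survives exactly when $\kappa\le\xi_c/(1-\xi_c)$. For each such $\rho$ and each $\alpha>0$, a large enough cut-off $\bar N$ destroys it.
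- If $\rho>f(\phi_b)/2$, there is no pure NE under either metric.

### 3.2 Equilibrium revenue

**Theorem 3.** *In every NE of the IDP game, the two platforms earn the same payoff $V$, and the following hold.*

1. *$V_0\le V\le\min\{\kappa V_0,\ V_0+\alpha e\phi_h\}$. Moreover, $V=V_0$ if and only if $\xi_c\ge\kappa/(\kappa+1)$.*
2. *If $\xi_c<1/2$, then $V\ge V_0+c_0\alpha$, where $c_0>0$ depends only on $f$, $\Lambda$ and $e$.*
3. *Suppose that $1-f(\phi)\sim c\phi^k$ as $\phi\downarrow0$, for some $c>0$ and $k\ge1$. Fix $f,\Lambda,\alpha,\tau$ and let $\rho\uparrow1$. Then $V/V_0\to\kappa^{1/k}$, for any choice of equilibria.*

Part 3 applies with $k=1$ whenever $f'(0)<0$. So for every pick-up law, the supremum of $V/V_0$ over markets is exactly $\kappa$. For the law of [1], the worst-case relative error of the prediction $V_0$ is exactly $\alpha\sum_{n\le\bar N}1/n$. Without the cut-off it is unbounded for every $\alpha>0$. By Theorem 1, these statements also describe the limits of exact equilibrium payoffs as $\beta\to0$.

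### 3.3 The equilibrium cycle

We recall the definition from [1]. As in the proofs there, minimality is taken among closed intervals.

**Definition 1.** A closed interval $I$ is an *equilibrium cycle* if the following hold.

- (i) Against each price in $I$, some price in $I$ is strictly better than every price outside $I$.
- (ii) At each profile in $I^2$, some platform has a strictly profitable deviation in $I$ that is also strictly better than every price outside $I$.
- (iii) No proper closed subinterval of $I$ satisfies (i) and (ii).

**Theorem 4.** *Suppose that $\xi_c<\kappa/(\kappa+1)$. There is a unique $\underline\phi\in(\phi_c,\phi_m)$ with $L(\underline\phi)=\max_{y\ge\underline\phi}H(y,\underline\phi)$. Let $\overline\phi$ be the largest maximiser. Then $[\underline\phi,\overline\phi]$ is an equilibrium cycle of the IDP game. In every NE of that game, each platform charges less than $\underline\phi$ with positive probability, and*
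$$
V_0<V<L(\underline\phi).
$$

Under the blocking metric, these three payoffs coincide and the cycle is the support of the mixed NE [1, Theorem 4 and Lemma 5]. Any positive weight on pick-up time breaks both coincidences.

## 4 Exact equilibria in the pre-limit

In this section $\beta>0$, and we add one assumption.

**A.3** The delay cost $h$ is convex on $\{0,1,2,\dots\}$.

For example, A.3 holds for $\tau(n)=n^{-\gamma}$ whenever $0<\gamma\le1$ and $\alpha\le2/3$. These laws all have $\kappa=\infty$. Proofs for this section are in Appendix C.

We describe a platform by its log ride rate $u=\log q_\beta(x)$, and set
$$
X(u)=\log x,\qquad Y(u)=-\log b_\beta(x).
$$
By Lemma 1, both functions have continuous, positive derivatives.

**Lemma 2.** *Under A.3, the functions $X$ and $Y$ are convex.*

At a symmetric price $\phi$, we evaluate $X'$ and $Y'$ at the point with $x=\Lambda f(\phi)/2$. Define
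$$
\Phi_\beta(\phi)=\xi(\phi)\Big(\frac1{X'}+\frac1{Y'}\Big).
$$

**Theorem 5.** *Assume A.3, and let $\beta>0$ be arbitrary. The monopolist has a unique optimal price $\phi^m_\beta$, and $\Phi_\beta$ is continuous and strictly increasing. Suppose that $\Phi_\beta(\phi)=2$ for some $\phi\in(0,\phi_h)$.*

1. *No symmetric pure profile other than $(\phi,\phi)$ is an NE.*
2. *If $\phi\ge\phi^m_\beta$, then $(\phi,\phi)$ is an NE.*

**Theorem 6.** *Assume A.3, $\kappa=\infty$ and $\xi_c>1$.*

1. *For all small $\beta>0$, there is exactly one symmetric pure NE $(\phi_\beta,\phi_\beta)$. It satisfies $\phi_\beta>\phi^m_\beta$, and both prices tend to $\phi_c$. Compared with the monopoly benchmark, the ride rate, the revenue and the expected passenger delay are all strictly smaller.*
2. *If, in addition, $\tau(n)=n^{-\gamma}$ with $0<\gamma<1$, and $\xi_c<2$, then as $\beta\to0$,*
$$
\frac{\phi_\beta-\phi_c}{\phi_c}\sim\frac1{\xi_c}\left(\frac{\alpha\gamma(2-\xi_c)}{\xi_c}\right)^{\frac1{1+\gamma}}\Big(\frac\beta e\Big)^{\frac\gamma{1+\gamma}},
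$$
*and $\phi_\beta-\phi^m_\beta\ge(1-o(1))(\phi_\beta-\phi_c)$.*

At $\beta=0$, competition never raises the price [1, Lemma 6]. Theorem 6 shows that this comparison does not extend to $\beta>0$. A monopolist with captive passengers keeps a thin pool of idle drivers. At the monopoly price, a small price increase then shortens pick-ups by enough to attract passengers from the rival.

Together, Theorems 2 and 6 decide the existence of a pure NE for small $\beta$ whenever $\kappa=\infty$, A.3 holds and $\xi_c\ne1$.

## 5 Comparisons

Take the demand function $f(\phi)=1-(\phi/10)^2$ with $\phi_h=9$, as in [1]. For $\rho\le1/2$ we have $\xi_c=(1-2\rho)/\rho$. By Theorem 2, the IDP game has a pure NE exactly when
$$
\rho\le\frac{\kappa+1}{3\kappa+2}.
$$
Theorem 3(3) applies with $k=2$. The resulting values, rounded, are as follows.

| Passenger metric | $\kappa$ | Largest $\rho$ with a pure NE | $\lim_{\rho\uparrow1}V/V_0$ |
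|---|---|---|---|
| Blocking probability [1] | $1$ | $0.400$ | $1$ |
| $1/n$ with $\bar N=100$, $\alpha=1/2$ | $3.59$ | $0.359$ | $1.90$ |
| $1/n$ or $1/\sqrt n$, no cut-off, any $\alpha$ | $\infty$ | $0.333$ | $\infty$ |

For a concrete deviation, let $\rho=0.4$, $\alpha=1/2$ and $\tau(n)=1/n$. Then $G(r)=r+\tfrac12(1-r)\log(1-r)$. The blocking metric predicts the pure price $\phi_c\approx4.47$. A platform that instead charges the price $y\approx5.16$ given by $f(y)=f(\phi_c)G(0.97)$ gains about $2.5\%$.

For the square-root law with $\alpha\le2/3$, Theorem 6(2) covers $1/4<\rho<1/3$. In this range the IDP regime shows no effect of competition. The exact equilibrium price nevertheless exceeds the monopoly price by at least a constant times $\beta^{1/3}$.

## 6 Concluding Remarks

The pick-up index $\kappa$ measures what is lost by modelling passenger choice through blocking alone. In the IDP regime it gives both the threshold for a pure equilibrium and the worst-case revenue ratio. The additive revenue error is at most of order $\alpha$ for every pick-up law. The existence of a pure equilibrium and the relative error, however, depend on the tail of the law, which a cut-off removes.

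Some questions remain open. We bound all mixed equilibria, but we do not compute them or prove that they are unique. For $\beta>0$, our existence results need a convex delay cost, and uniqueness is shown only among symmetric pure equilibria. For finite $\kappa$, we have not shown that exact pure equilibria exist at small $\beta$ all the way to the threshold of Theorem 2.

## Appendix A: Proofs related to Section 2

**Proof of Lemma 1.** We have $\mu_n\le(e/\beta)^n/n!$ and $|\mu_n'|\le n\mu_n/\beta$. So for $g$ of at most linear growth we may differentiate term by term, which gives
$$
\frac{d}{dx}\mathbb E\,g(N_x)=-\operatorname{Cov}\Big(g(N_x),\ \sum_{j=1}^{N_x}\frac1{x+j\beta}\Big).
$$
The sum is strictly increasing in $N_x$, and $N_x$ has full support. The derivative is therefore negative for every non-decreasing, non-constant $g$. Taking $g(n)=n$ and $g=1-h$ gives $q_\beta'>0$ and $b_\beta'<0$, and full support gives $b_\beta>0$. The same formula shows that $\mathbb P(N_x\ge k)$ decreases in $x$.

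If $x>e$, dominated convergence in (1) gives $\mathbb P(N_{x_n}\ge k)\to(e/x)^k$. If $x\le e$, comparison with any $x'>e$ gives $\liminf\mathbb P(N_{x_n}\ge k)\ge(e/x')^k$, and we let $x'\downarrow e$. The limit of $q_{\beta_n}$ follows from the case $k=1$. The limit of $b_{\beta_n}$ follows by averaging over $K$. ∎

## Appendix B: Proofs related to Section 3

We have $\psi(G(r))=\mathbb E\,r^{K-1}$ and $\mathbb P(K\ge2)=\alpha$. Hence $\psi$ is continuous and strictly increasing, with $\psi(1)=1$ and $\psi(t)\ge\max\{t,1-\alpha\}$. In particular, $V_0=\max_yH(y,y)$. We record three facts.

**(F1)** The function $yf(y)$ is strictly concave with maximiser $\phi_m$. So $L$ is strictly quasi-concave, and it is strictly increasing on $[0,\phi_m]$.

**(F2)** The function $H$ is continuous and non-increasing in $z$, and $H(y,z)\le L(y)$. Also, $L(y)+H(y,y)=2T(y)$. For $y\le\phi_c$ we have $H(y,y)=T(y)=L(y)=ey$. For $y>\phi_c$ we have $H(y,y)<T(y)<L(y)$.

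**(F3)** Let $\phi_c\le z\le y$ and $t=f(y)/f(z)$. Since $\Lambda f(z)\le2e$ and $\psi(t)\ge t$, we have $\Lambda f(y)-e\psi(t)\le et\le e$. Hence
$$
H(y,z)=y\,[\Lambda f(y)-e\psi(t)]^+=yf(y)\Big[\Lambda-\frac{e}{f(z)\,G^{-1}(t)}\Big]^+ .
$$
Wherever this is positive, it is strictly decreasing in $z$, and it is strictly decreasing in $y$ for $y\ge\phi_m$.

**Proof of Theorem 1.** *Part 1.* Along terms with $\beta_n=0$, the claim follows from (F2). So assume $\beta_n>0$, and pass to any subsequence along which the splits converge. By Lemma 1, the limiting ride rates are $\min\{x_i,e\}$. The limiting split satisfies (4) with $S_i=f_i\,G(\min\{1,e/x_i\})$, where $f_1=f(y)$ and $f_2=f(z)$.

Suppose that $y>z$. Put $t=f_1/f_2$ and $r=G^{-1}(t)<1$.

- If $\lambda_1=0$, platform 2 earns $L(z)$. The inequality $S_2\ge S_1=f_1$ gives $e/(\Lambda f_2)\ge r$, that is, $\Lambda f_1\le e\psi(t)$. So $H(y,z)=0$, which is the payoff of platform 1.
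- If $\lambda_1>0$, then $S_2\le S_1\le f_1$, so $x_2\ge e/r>e$. Platform 2 therefore earns $ez=L(z)$, and $S_1=S_2$. Also $x_1=\Lambda f_1-tx_2\le\Lambda f_1-e\psi(t)$. Equality holds if $x_1\le e$, because then $S_2=S_1=f_1$ and $x_2=e/r$. Thus $y\min\{x_1,e\}=H(y,z)$.

The case $y<z$ is symmetric. If $y=z$, we cannot have $x_i>e>x_j$, since this would give $\lambda_i>0$ and $S_i<S_j$. The ride rates therefore sum to $\min\{2e,\Lambda f(y)\}$, and the payoffs sum to $2T(y)$.

*Part 2.* Let $(\sigma_1,\sigma_2)$ be the weak limit, and let $(V_1,V_2)$ be any subsequential limit of the payoffs. Define
$$
U_i(y)=L(y)\,\sigma_j([y,\phi_h])+\int_{[0,y)}H(y,z)\,\sigma_j(dz).
$$
This is the payoff from price $y$ if ties are won, so $U_i(y)\ge\mathcal M_0(y,\sigma_j)$.

All payoffs lie in $[0,e\phi_h]$. If $y$ is not an atom of $\sigma_j$, then Part 1, Skorokhod's representation and bounded convergence show that the payoff from deviating to $y$ converges to $U_i(y)$. Hence $U_i(y)\le V_i$. Since $U_i$ is left-continuous and $U_i(0)=0$, this inequality holds for every $y$.

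The same argument, applied to the sum of the payoffs, gives
$$
V_1+V_2=\int U_1\,d\sigma_1+\int U_2\,d\sigma_2-2\sum_y\big(L(y)-T(y)\big)\sigma_1(\{y\})\sigma_2(\{y\}).
$$
Combining this with $U_i\le V_i$ and (F2), we obtain
$$
U_i\le V_i\text{ everywhere},\qquad U_i=V_i\ \ \sigma_i\text{-a.e.},\qquad \sigma_1,\sigma_2\text{ share no atom above }\phi_c. \tag{5}
$$
It follows that $\mathcal M_0(\sigma_i,\sigma_j)=V_i\ge\mathcal M_0(y,\sigma_j)$ for all $y$. So the limit is an NE with payoffs $V_i$. Existence follows by taking a weakly convergent sequence of equilibria with $\beta_n\downarrow0$. ∎

Taking a constant sequence with $\beta_n=\epsilon_n=0$ shows that (5) holds for every NE of the IDP game.

**Lemma 3.** *Suppose that $\rho<1/2$. The right derivative of $H(\cdot,\phi_c)$ at $\phi_c$ is $e\,(1-(1+1/\kappa)\xi_c)$. If $\xi_c\ge\kappa/(\kappa+1)$, then $H(y,\phi_c)<e\phi_c$ for all $y>\phi_c$.*

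*Proof.* Write $t=f(y)/f(\phi_c)=G(r)$. Since $\Lambda f(\phi_c)=2e$, (F3) gives
$$
H(y,\phi_c)=eyt\,(2-1/r)^+.
$$
By (3), $(1-r)/(1-t)\to1/\kappa$ as $y\downarrow\phi_c$. This yields the derivative.

Next, $2-1/r\le r\le t^{1/\kappa}$. The second inequality is Jensen's inequality $G(r)\ge r^\kappa$ if $\kappa<\infty$, and it is trivial otherwise. Thus
$$
H(y,\phi_c)\le ey\,\big(f(y)/f(\phi_c)\big)^{1+1/\kappa}.
$$
The right side equals $e\phi_c$ at $y=\phi_c$. Its logarithmic derivative is $(1-(1+1/\kappa)\xi(y))/y$, which is negative for $y>\phi_c$ under the hypothesis. ∎

**Lemma 4.** *Let $(\sigma_1,\sigma_2)$ be an NE of the IDP game.*

- *(a) Both platforms earn the same payoff $V\ge V_0\ge e\phi_c$. The two supports have the same minimum $p_0\ge\phi_c$, and $V=L(p_0)$.*
- *(b) Either both platforms charge $\phi_c$ with probability one, or there are $p_1>\phi_c$ and $j$ such that $\sigma_j([p_0,p_1))=1$ and $V=\int H(p_1,z)\,\sigma_j(dz)$.*
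- *(c) If $\xi_c<\kappa/(\kappa+1)$, then $V>V_0$, and neither strategy has an atom at $p_0$.*

*Proof.* (a) Let $a_i=\min\operatorname{supp}\sigma_i$. Since $U_i\le L$ and $L$ is continuous, (5) gives
$$
V_i\le L(a_i)=U_j(a_i)\le V_j.
$$
By symmetry, $V_1=V_2=L(a_1)=L(a_2)=:V$. If $a_i<a_j$, strict quasi-concavity gives $U_i=L>V$ on $(a_i,a_j)$, contrary to (5). So $a_1=a_2=:p_0$.

By (F2), $V\ge U_i(y)\ge H(y,y)$ for all $y$. Hence $V\ge V_0\ge e\phi_c$. Finally, $ep_0\ge L(p_0)=V$ gives $p_0\ge\phi_c$.

(b) Let $p_1$ be the largest point in the union of the supports. If $p_1=\phi_c$, the first alternative holds. Otherwise, at most one strategy has an atom at $p_1$. So we can choose $i$ with $p_1\in\operatorname{supp}\sigma_i$ and $\sigma_j(\{p_1\})=0$. Then $U_i$ is continuous at $p_1$, and (5) gives $V=U_i(p_1)$, which is the stated integral.

(c) Let $y_0\ge\phi_c$ maximise $H(y,y)$. If $y_0>\phi_c$, then $L(y_0)>V_0$ by (F2), and $H(y_0,z)>V_0$ for $z\in[\phi_c,y_0)$ by (F3). So $V\ge U_i(y_0)>V_0$.

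If $y_0=\phi_c$, then $e\phi_c=V_0>0$, so $\rho<1/2$. Let $A=\sigma_j(\{\phi_c\})$, and let $d>0$ be the derivative in Lemma 3. As $y\downarrow\phi_c$, we have $L(y)=ey$, $H(y,y)=e\phi_c+O(y-\phi_c)$ and $\sigma_j((\phi_c,y))\to0$. Split $U_i(y)$ according to whether $z=\phi_c$, $\phi_c<z<y$ or $z\ge y$. This gives
$$
U_i(y)-e\phi_c\ge(y-\phi_c)\big(Ad+(1-A)e+o(1)\big),
$$
which is positive for $y$ close to $\phi_c$. So again $V>V_0$.

In particular, $p_0\ge V/e>\phi_c$. Suppose that $\sigma_j(\{p_0\})=A'>0$. By (5), $\sigma_i$ has no atom at $p_0$, so there are $y_n\downarrow p_0$ with $y_n>p_0$ and $U_i(y_n)=V$. In the limit,
$$
V=(1-A')L(p_0)+A'H(p_0,p_0)<L(p_0),
$$
which contradicts (a). ∎

**Proof of Theorem 2.** *Part 1.* Here $\phi_c>0$, so $\rho<1/2$. In the second alternative of Lemma 4(b), Lemma 3 would give $V\le H(p_1,\phi_c)<e\phi_c$, contrary to Lemma 4(a). So every NE equals $(\phi_c,\phi_c)$, and an NE exists by Theorem 1.

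*Part 2.* Suppose that the claim fails. Then there are $\epsilon_n,\beta_n\to0$ and $\epsilon_n$-NE in which one platform plays a pure strategy. By Theorem 1, a subsequence converges to an NE of the IDP game in which one strategy is a point mass. That strategy has an atom at $p_0$, contrary to Lemma 4(c). ∎

**Proof of Theorem 3.** *Part 1.* Equality of the payoffs, the lower bound, and the characterisation of $V=V_0$ follow from Lemma 4 and Theorem 2. In both alternatives of Lemma 4(b), (F2) gives
$$
V\le\max_yH(y,0). \tag{6}
$$
Since $\psi\ge1-\alpha$, we have $H(y,0)\le H(y,y)+\alpha ey$. This proves the additive bound.

For $y>0$, put $r=G^{-1}(f(y))\in[f(y),1)$ and $y'=f^{-1}(r)\in(0,y]$. Then
$$
\Lambda f(y)-e\psi(f(y))=\frac{f(y)}{r}\big(\Lambda f(y')-e\big),
$$
and $f(y)/r\le1$. Therefore
$$
H(y,0)\le\frac y{y'}H(y',y')\le\frac y{y'}V_0. \tag{7}
$$
The function $1-f$ is convex and vanishes at $0$. With (3), this gives
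$$
\frac y{y'}\le\frac{1-f(y)}{1-f(y')}=\frac{1-G(r)}{1-r}\le\kappa.
$$
Hence $V\le\kappa V_0$.

*Part 2.* For $t=G(r)$ we have $1-\psi(t)=\mathbb E(1-r^{K-1})\ge\alpha(1-r)$. Also $1-t=1-r\psi(t)\le(1-r)+(1-\psi(t))$. Together these give $1-\psi(t)\ge\alpha(1-t)/2$.

The right derivative of $y\mapsto H(y,y)$ at $\phi_c$ is $e(1-2\xi_c)$ if $\rho<1/2$, and $\Lambda-e$ otherwise. It is positive in both cases, so the maximiser $y_0$ exceeds $\phi_c$. By (F2) we can fix $z\in(\phi_c,y_0)$ with $L(z)>V_0$. Neither $y_0$ nor $z$ depends on $\alpha$ or $\tau$.

The inequality $U_i(z)\le V$ gives $\sigma_j([0,z))\ge1-V/L(z)$. The inequality $U_i(y_0)\le V$ and (F3) then give
$$
V-V_0\ge\Big(1-\frac V{L(z)}\Big)\,\frac{\alpha ey_0}2\Big(1-\frac{f(y_0)}{f(z)}\Big).
$$
Either $V-V_0\ge(L(z)-V_0)/2$, or the first factor is at least $(L(z)-V_0)/(2L(z))$. Since $\alpha<1$, both cases give the claim.

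*Part 3.* Payoffs scale linearly with $(\Lambda,e)$, so take $\Lambda=1$ and $\rho=1-\delta$ with $\delta\downarrow0$. Then $\phi_c=0$.

For the upper bound, note that $H(y,0)>0$ requires $r>\rho$ in (7). Then $y$ and $y'$ tend to zero uniformly, and
$$
\frac y{y'}=(1+o(1))\Big(\frac{1-G(r)}{1-r}\Big)^{1/k}.
$$
By (3), (6) and (7), $\limsup V/V_0\le\kappa^{1/k}$.

For the lower bound, let $0<z<y$ with $H(y,z)>0$. By (5) and (F2),
$$
V\ge L(z)\,\sigma_j([z,\phi_h])\qquad\text{and}\qquad V\ge H(y,z)\,\sigma_j([0,z)).
$$
The two probabilities sum to one, so
$$
\frac1V\le\frac1{L(z)}+\frac1{H(y,z)}. \tag{8}
$$
Put $w=\delta/(k+1)$, which maximises $(\delta-s)s^{1/k}$ over $s\in[0,\delta]$. Then
$$
V_0=\max_{0\le s\le\delta}(\delta-s)f^{-1}(1-s)\sim(\delta-w)(w/c)^{1/k}.
$$
Choose $z$ and $y$ by $f(z)=1-\delta^{3/2}$ and $f(y)=f(z)\,G(1-w)$. Then $L(z)$ has order $\delta^{3/(2k)}$, while $V_0$ has order $\delta^{1+1/k}$. So $V_0/L(z)\to0$.

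By (F3), $H(y,z)\sim y(\delta-w)$. Also $y\ge(1+o(1))\big((1-G(1-w))/c\big)^{1/k}$. Thus
$$
\frac{H(y,z)}{V_0}\ge(1+o(1))\Big(\frac{1-G(1-w)}w\Big)^{1/k}\longrightarrow\kappa^{1/k}.
$$
Now (8) gives $\liminf V/V_0\ge\kappa^{1/k}$, including when $\kappa=\infty$. ∎

**Proof of Theorem 4.** The hypothesis gives $\phi_c<\phi_m$. For $z\ge\phi_c$, let $J(z)=\max_{y\ge z}H(y,z)$. This function is continuous and non-increasing.

We have $J(\phi_c)>L(\phi_c)$. This follows from Lemma 3 if $\rho<1/2$, and from $J(0)\ge V_0>0$ otherwise. For $z\ge\phi_m$, (F2) and (F3) give $J(z)=H(z,z)<L(z)$. By (F1), there is therefore a unique crossing point $\underline\phi\in(\phi_c,\phi_m)$, and
$$
J(z)>L(z)\iff z<\underline\phi. \tag{9}
$$
Facts (F2) and (F3) also give $\underline\phi<\overline\phi\le\phi_m$. Put $I=[\underline\phi,\overline\phi]$ and $W=L(\underline\phi)=H(\overline\phi,\underline\phi)$.

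Against any $z\in I$, every price outside $I$ earns less than $W$. Indeed, $y<\underline\phi$ earns $L(y)<W$, and $y>\overline\phi$ earns $H(y,z)\le H(y,\underline\phi)<W$.

*Condition (i).* Against $z>\underline\phi$, the price $\underline\phi$ earns $W$. Against $z=\underline\phi$, the price $\overline\phi$ earns $W$.

*Condition (ii).* If the two prices differ, the cheaper platform raises its price slightly. If they are equal and above $\underline\phi$, one platform undercuts slightly. If both equal $\underline\phi$, one platform moves to $\overline\phi$. By (F1) and (F2), each of these moves is strictly profitable and earns at least $W$.

*Condition (iii).* Let $[a,a']\subsetneq I$. Suppose first that $a>\underline\phi$. Against $a$, prices in $[a,a']$ earn at most $\max\{T(a),J(a)\}<L(a)$, while prices just below $a$ earn arbitrarily close to $L(a)$. Suppose instead that $a=\underline\phi$. Then $\overline\phi\notin[a,a']$, and $\overline\phi$ is a best response to $a$. Condition (i) fails in both cases.

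Finally, consider any NE. By Lemma 4(c), $V>V_0$, the second alternative of Lemma 4(b) holds, and $\sigma_j$ has no atom at $p_0$. Since $H(p_1,p_0)\ge V>0$, (F3) gives
$$
L(p_0)=V=\int H(p_1,z)\,\sigma_j(dz)<H(p_1,p_0)\le J(p_0).
$$
By (9), $p_0<\underline\phi$, and so $V=L(p_0)<L(\underline\phi)$. Both supports contain $p_0$, so both strategies give positive probability to prices below $\underline\phi$. ∎

## Appendix C: Proofs related to Section 4

**Proof of Lemma 2.** We first show that $\mathbb E\,g(N_x)$ is a convex function of $\mathbb EN_x$ for every bounded convex $g$.

Take $x_1<x_2<x_3$. The means are strictly decreasing in $x$. So there is $\omega\in(0,1)$ such that the signed measure
$$
\nu=\omega\pi_{x_1}+(1-\omega)\pi_{x_3}-\pi_{x_2}
$$
integrates every affine function to zero. Put $A_n=\omega\pi_{x_1}(n)/\pi_{x_2}(n)$ and $B_n=(1-\omega)\pi_{x_3}(n)/\pi_{x_2}(n)$. By (1), $A_n$ increases to infinity, $B_n$ decreases, and
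$$
(A_n+B_n)-(A_{n-1}+B_{n-1})=\frac{(x_2-x_1)A_n-(x_3-x_2)B_n}{x_2+n\beta}.
$$
The numerator increases in $n$, so these increments change sign at most once, from negative to positive. Hence the set $\{n:\nu(n)<0\}=\{n:A_n+B_n<1\}$ is a finite interval of integers.

By convexity of $g$, there is an affine $\ell$ with $g\le\ell$ on this interval and $g\ge\ell$ outside it. We may take the chord through its endpoints, or a supporting line if it has at most one point. Then
$$
\sum_n g(n)\nu(n)=\sum_n\big(g(n)-\ell(n)\big)\nu(n)\ge0,
$$
which is the required convexity.

Apply this to $g=\mathbf 1_{\{0\}}$ and to $g=h$, and use (2). Both $\mathbb P(N_x>0)$ and $b_\beta(x)$ are then positive, decreasing, concave functions of the ride rate $q$. Their negative logarithms are convex and increasing in $q$, hence convex in $u=\log q$. Since $X=u-\log\mathbb P(N_x>0)$, the lemma follows. ∎

**Proof of Theorem 5.** As $\phi$ increases, $u$ decreases. By Lemma 2, both $\xi/X'$ and $\xi/Y'$ are therefore continuous and strictly increasing in $\phi$, and so is $\Phi_\beta$. The derivative of the monopolist's log revenue with respect to $\log\phi$ is $1-\xi/X'$. Thus $\phi^m_\beta$ is unique, and for $\phi<\phi_h$,
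$$
\phi\ge\phi^m_\beta\iff\xi(\phi)/X'\ge1. \tag{10}
$$

*Part 1.* Consider any symmetric price $\phi>0$, and put $x=\Lambda f(\phi)/2$ and $u=\log q_\beta(x)$. Let platform 1 deviate to $y$. Put $t=f(y)/f(\phi)$, and let $u_1,u_2$ be the resulting log ride rates. Whenever $\lambda_1>0$, the split satisfies
$$
x_1/t+x_2=2x,\qquad Y(u_1)-Y(u_2)\le\log t. \tag{11}
$$
Equality holds in the second relation if also $\lambda_2>0$. If $x_2=0$, we read $u_2=-\infty$ and $Y(u_2)=-\log b_\beta(0)$.

Near $t=1$ the split is interior, and the implicit function theorem applies. Differentiating (11) with respect to $\log t$ at $t=1$ gives
$$
X'(\dot u_1+\dot u_2)=1,\qquad Y'(\dot u_1-\dot u_2)=1.
$$
So $\dot u_1=(1/X'+1/Y')/2$. The derivative of the deviator's log payoff with respect to $\log y$, at $y=\phi$, is therefore $1-\Phi_\beta(\phi)/2$.

Below the root of $\Phi_\beta=2$, a small price increase is profitable. Above it, including at $\phi_h$, a small price cut is profitable. At $(0,0)$, a small price increase keeps a positive market share and so earns a positive payoff. This proves Part 1.

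*Part 2.* Now let $\phi$ be the root, and evaluate $\xi,X',Y'$ there. By (10) and $\Phi_\beta(\phi)=2$,
$$
s:=\xi/X'-1=1-\xi/Y'\in[0,1).
$$
Suppose that a deviation to $y$ is profitable. Then $y>0$ and $\lambda_1>0$. Put $v_i=u_i-u$, so that profitability reads $\log(y/\phi)+v_1>0$. Since elasticity is increasing, $\log f$ is concave in log price. Hence
$$
\log t\le-\xi\log(y/\phi)<\xi v_1. \tag{12}
$$
The arithmetic–geometric mean inequality applied to (11) gives $x_1x_2/x^2\le t$. By convexity of $X$ and (12),
$$
X'\,(v_1+v_2)\le\log t<\xi v_1.
$$
Thus $v_2<sv_1$, which also holds trivially if $x_2=0$. Since $Y$ is increasing and convex, and $s\in[0,1)$,
$$
\begin{aligned}
Y(u_1)-Y(u_2)&\ge Y(u+v_1)-Y(u+sv_1)\\
&\ge(1-s)\big(Y(u+v_1)-Y(u)\big)\\
&\ge(1-s)Y'v_1=\xi v_1>\log t.
\end{aligned}
$$
This contradicts (11). ∎

**Proof of Theorem 6.** *Part 1.* By Lemma 2, $\log q_\beta$ is concave in $\log x$. By Lemma 1, it converges pointwise to $\log\min\{x,e\}$. Its derivative $1/X'$ therefore tends to $1$ at each fixed $x<e$, and to $0$ at each fixed $x>e$. So $\xi(\phi)/X'$ tends to $0$ for $\phi<\phi_c$, and to $\xi(\phi)>1$ for $\phi>\phi_c$. Hence $\phi^m_\beta\to\phi_c$, and $\xi/X'=1$ at $\phi^m_\beta$ for small $\beta$.

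We next evaluate $\Phi_\beta$ at the monopoly price. There $x\to e$ and $\pi_x(0)\to0$. The identity
$$
\frac1{X'}=1-\frac{x\,\partial_x\pi_x(0)}{1-\pi_x(0)}
$$
gives $x\,\partial_x\pi_x(0)\to1-1/\xi_c>0$. For each fixed $n$, we have $\mu_n\to1$ and $\mu_n'\to-n/e$. By (1), $x\,\partial_x\pi_x(n)$ therefore has the same limit $1-1/\xi_c$.

Every term of $b_\beta(x)=\sum_k\mathbb P(K=k)\,\mathbb P(N_x\ge k)$ is non-increasing in $x$, and $b_\beta\le1$. So for each fixed $M$,
$$
\frac{Y'}{X'}=-\frac{x\,b_\beta'(x)}{b_\beta(x)}\ge\sum_{k\le M}\mathbb P(K=k)\sum_{n<k}x\,\partial_x\pi_x(n)\longrightarrow\Big(1-\frac1{\xi_c}\Big)\mathbb E[K;\,K\le M].
$$
Since $\mathbb EK=\infty$, it follows that $Y'/X'\to\infty$. Consequently $\Phi_\beta(\phi^m_\beta)=1+X'/Y'<2$ for small $\beta$.

Now fix $\phi\in(\phi_c,\phi_h)$, so that $x=\Lambda f(\phi)/2<e$, and fix $x'\in(x,e)$. By convexity, $Y'$ at $x$ is at most the difference quotient of $Y$ between the points corresponding to $x$ and $x'$. That quotient tends to zero by Lemma 1. Hence $\Phi_\beta(\phi)\to\infty$.

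For small $\beta$, the equation $\Phi_\beta=2$ thus has a root $\phi_\beta\in(\phi^m_\beta,\phi_h)$, and $\phi_\beta\to\phi_c$. By Theorem 5, it gives the unique symmetric pure NE.

Each platform has market share $\Lambda/2$ and charges more than the unique monopoly optimum. So its ride rate and revenue are smaller than in the benchmark. At any symmetric price between $\phi^m_\beta$ and $\phi_\beta$, Lemma 2 gives
$$
X'\le X'\big|_{\phi^m_\beta}=\xi(\phi^m_\beta)<\xi(\phi_\beta)\le Y'\big|_{\phi_\beta}\le Y'.
$$
Here $\xi(\phi_\beta)\le Y'|_{\phi_\beta}$ is the inequality $s\ge0$ from the previous proof. On symmetric profiles, $\log S_i=X-Y+\log(2/\Lambda)$. So $S_i$ strictly increases as the price rises from $\phi^m_\beta$ to $\phi_\beta$, and the expected delay falls.

*Part 2.* Let $\theta=\gamma/(1+\gamma)<1/2$. For fixed $w>0$, put $x=e-w\beta^\theta$ and $n_0=w\beta^{\theta-1}$. By (1),
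$$
\frac{\pi_x(n-1)}{\pi_x(n)}=1+\frac{\beta(n-n_0)}e.
$$
Fix $\varepsilon\in(0,1)$. Beyond distance $\varepsilon n_0/2$ from $n_0$, each further step away multiplies $\pi_x$ by at most $1-c_1\beta^\theta$, for some $c_1>0$ and all small $\beta$. Summing the two geometric tails gives, for some $c_2>0$,
$$
\mathbb P(|N_x-n_0|>\varepsilon n_0)=O\big(\beta^{-\theta}\exp(-c_2\beta^{2\theta-1})\big)=o(\beta^\theta).
$$
Hence $\pi_x(0)=o(\beta^\theta)$ and $\mathbb E\,h(N_x)\sim\alpha n_0^{-\gamma}=\alpha w^{-\gamma}\beta^\theta$. Up to errors $o(\beta^\theta)$, we therefore have
$$
u=\log e-\frac we\beta^\theta,\qquad X=u,\qquad Y=\alpha w^{-\gamma}\beta^\theta.
$$
By convexity, the derivatives of $X$ and $Y$ at the point $w$ lie between their difference quotients towards any fixed $w_1<w$ and $w_2>w$. Let $\beta\to0$, and then let $w_1,w_2\to w$. This gives $X'\to1$ and $Y'\to\alpha\gamma e\,w^{-1-\gamma}$. At the price corresponding to $x$, we obtain
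$$
\Phi_\beta\longrightarrow\xi_c\Big(1+\frac{w^{1+\gamma}}{\alpha\gamma e}\Big).
$$
This limit is strictly increasing in $w$, and it equals $2$ at
$$
w_*=\big(\alpha\gamma e\,(2-\xi_c)/\xi_c\big)^{1/(1+\gamma)}.
$$
Since $\Phi_\beta$ is monotone, $e-\Lambda f(\phi_\beta)/2\sim w_*\beta^\theta$. The left side is also asymptotic to $e\,\xi_c(\phi_\beta-\phi_c)/\phi_c$, which gives the stated formula.

Finally, $\xi/X'\to\xi_c>1$ for every fixed $w>0$. By (10), $\phi^m_\beta\le\phi_c+o(\beta^\theta)$. This proves the last claim. ∎
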